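# Sharp Variance Bounds for Hierarchical Sliced-Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical sliced-Wasserstein estimators mix a bank of $k$ independent projections into many one-dimensional comparisons. Sharing the bank leaves a variance floor that further mixing cannot remove. A recent analysis for symmetric positive definite (SPD) matrices computes the quadratic part of this floor and bounds the rest by $\|r\|^2$, where $r$ is the non-quadratic part of the directional cost. That bound does not decay with $k$. We determine the contribution of every spherical-harmonic degree and improve the bound to $3\|r\|^2/[k(k+2)]$. The new bound holds for every bank size and matrix dimension, and its constant is the best dimension-free one, already for Gaussian pairs. It extends to particle gradients and, with normalized directions, to every transport order. It also determines, within a factor tending to one as $k$ grows, how many mixtures are needed to beat $k$ independent slices. The proof reduces the bank to a planar random walk and compares that walk with its Gaussian counterpart.

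## 1 Introduction

A $d\times d$ covariance descriptor has $m=d(d+1)/2$ Log-Euclidean coordinates. Sliced-Wasserstein distances between distributions of such descriptors (Bonet et al., 2023) therefore require high-dimensional projections. Hierarchical slicing (Nguyen et al., 2023) computes only $k$ of these and forms $L$ slices from their random linear combinations.

Anonymous (2027) develops this estimator for SPD data under the name SPDHSW and shows that its variance is $V_b+V_w/L$. Write the directional cost as $h=\bar h+h_2+r$, with $h_2$ its degree-two harmonic and $r$ its higher harmonics. Theorem 2 of that paper gives

$$V_b=\frac{\|h_2\|^2}{k}+V_{b,\ge4},\qquad 0\le V_{b,\ge4}\le\|r\|^2. \tag{1}$$

Its Remark 1 notes that no rate in $k$ follows for the remainder. Since $k$ independent slices have variance $(\|h_2\|^2+\|r\|^2)/k$, the bound (1) cannot show that mixing ever improves precision.

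We prove that

$$\Big(1-\frac{16}{m}\Big)\frac{3\,\|h_4\|^2}{k(k+2)}\;\le\;V_{b,\ge4}\;\le\;\frac{3\,\|r\|^2}{k(k+2)}, \tag{2}$$

where $h_4$ is the degree-four harmonic. No relation between $k$ and $m$ is required.

**Contributions.** **(i) Exact spectrum.** We express the variance multiplier of each harmonic degree as an explicit expectation over a planar random walk, and show that the multipliers are nonincreasing in the degree. **(ii) Sharp bounds.** The multiplier of degree $2j$ is at most $(2j-1)!!/[k(k+2)\cdots(k+2j-2)]$. We match this from below within a factor $1-8j^2/m$, uniformly in $k$, and find the exact large-$k$ constant in each dimension. **(iii) Precision guarantees.** For values and gradients, the SPDHSW floor is strictly below the variance of $k\ge2$ independent slices exactly when the integrand is not quadratic. For finitely supported measures, we classify the pairs with quadratic cost.

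## 2 Related Work

**Hierarchical slicing.** The estimator is due to Nguyen et al. (2023). The between-bank and within-bank decomposition, the averaging operator used below, the orthogonality of harmonic degrees, the degree-two term and the passage to gradients are due to Anonymous (2027). To our knowledge, (1) is the best earlier bound on the higher degrees for this estimator.

**Harmonic analysis of sliced estimates.** Leluc et al. (2024) use spherical harmonics as control variates. Petrovic et al. (2026) compute the harmonic variance multipliers of the orthogonal estimator of Rowland et al. (2019), and Clément & Steinerberger (2026) treat randomly rotated designs. In the latter two analyses the angles between directions are fixed. Here the angles and lengths depend on a random Gram matrix, and the difficulty is to control the resulting expectation.

**Random subspaces.** An orthonormal bank would lead to the Radon transform from the sphere to the Grassmannian. Grupel (2018) computes its singular values and obtains the variance factor $(m-k)/[k(m-1)]$. The constants in our upper bound are also the large-$m$ limits of those squared singular values. However, that transform is the conditional expectation of ours given the span of the bank. It therefore bounds the independent-bank floor only from below, and trivially once $k\ge m$.

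**Random walks and comparison methods.** The Beta law that appears for Gaussian banks is classical, both as the law of Mauchly's (1940) sphericity statistic and in planar random flights (Stadje, 1987). Part (a) of our comparison lemma applies majorization arguments of Marshall & Proschan (1965) and Marshall et al. (1967). Part (b), which SPDHSW requires, starts from the Stein identity of the Beta law (see Goldstein & Reinert, 2013).

## 3 Background and Hierarchical Estimation

**Directional costs.** The matrix logarithm and Frobenius-orthonormal coordinates identify SPD matrices with $\mathbb R^m$, and identify Frobenius-uniform directions with the uniform law $\sigma_{m-1}$ on the unit sphere. We work in $\mathbb R^m$ with any $m\ge3$, which covers every $d\ge2$. For measures $\mu,\nu$ with finite $p$th moments, $p\ge1$, let

$$h(u)=W_p^p\big(\langle u,\cdot\rangle_\#\mu,\ \langle u,\cdot\rangle_\#\nu\big).$$

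This function is even and bounded on the sphere, and its mean is the sliced cost.

Our bounds apply to every even $f\in L^2(\sigma_{m-1})$. Write its harmonic expansion as

$$f=\bar f+\sum_{j\ge1}f_{2j},\qquad r=\sum_{j\ge2}f_{2j},\qquad \sigma_f^2=\|f_2\|^2+\|r\|^2,$$

with norms in $L^2(\sigma_{m-1})$.

**Hierarchical estimators.** The bank $A\in\mathbb R^{m\times k}$ has independent columns $A_i\sim\sigma_{m-1}$. Independently, draw i.i.d. $\psi_1,\dots,\psi_L\sim\sigma_{k-1}$, and write $A\psi_\ell=R_\ell U_\ell$ with $R_\ell=|A\psi_\ell|$. For $s\in\{0,2\}$, set

$$\widehat D_{k,L}=\frac1L\sum_{\ell=1}^LR_\ell^s\,f(U_\ell).$$

With $f=h$, the choice $s=p=2$ is SPDHSW. The choice $s=0$ normalizes the mixed directions and applies to any $p$. We assume $k\ge2$, since for $k=1$ both estimators reduce to a single slice.

**Variance components.** Define $Tf(A)=\mathbb E[R_1^sf(U_1)\mid A]$. By rotation invariance, $U_1$ is uniform and independent of $R_1$. Also $T1=1$ for every bank, because $\operatorname{Tr}A^\top A=k$. Both estimators are therefore unbiased, and conditioning on $A$ gives

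$$\operatorname{Var}\widehat D_{k,L}=V_b+\frac{v-V_b}{L},\qquad V_b=\operatorname{Var}(Tf),\qquad v=\operatorname{Var}\big(R_1^sf(U_1)\big). \tag{3}$$

For $s=0$, $v=\sigma_f^2$. For $s=2$, $v=(1+\varepsilon_k)\sigma_f^2+\varepsilon_k\bar f^2$ with $\varepsilon_k=2(k-1)/[m(k+2)]$ (Anonymous, 2027, Theorem 2).

## 4 Statistical Properties

### 4.1 The exact variance spectrum

Let $(x)_n$ denote the rising factorial. Put $\alpha=m/2$, $\kappa=(k-1)/2$, and

$$\beta_j=\frac{(1/2)_j}{(k/2)_j}=\frac{1\cdot3\cdots(2j-1)}{k(k+2)\cdots(k+2j-2)}.$$

The sequence $\beta_j$ is decreasing.

The bank enters through a planar walk. Take independent lengths $b_i\sim\mathrm{Beta}(1,\alpha-1)$ and independent uniform unit vectors $\zeta_i\in\mathbb R^2$, and set

$$S=\sum_{i=1}^kb_i,\qquad z=\frac1S\sum_{i=1}^kb_i\zeta_i,\qquad X=|z|^2. \tag{4}$$

Here $\mathbb Eb_1=1/\alpha$ and $\mathbb Eb_1^2=8/[m(m+2)]$.

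The degree enters through a function that does not depend on $k$. For $j\ge1$, put $a=j-s/2$ and $c=\alpha+2j$. Let $J$ be the random integer with

$$\Pr(J=j+l)=\pi_l:=\frac{\Gamma(c-a)^2}{\Gamma(c)\Gamma(c-2a)}\,\frac{(a)_l^2}{l!\,(c)_l},\qquad l\ge0. \tag{5}$$

Appendix B.1 shows that these weights sum to one. For $x\in[0,1]$, define

$$\Psi_j(x)=\begin{cases}\Pr(W<x),&W\mid J\sim\mathrm{Beta}(J,\tfrac12),&s=0,\\[4pt] \mathbb E\dfrac{(x-W)_+}{1-W},&W\mid J\sim\mathrm{Beta}(J-1,\tfrac32),&s=2,\end{cases} \tag{6}$$

where $\mathrm{Beta}(0,\frac32)$ is the point mass at zero.

**Theorem 1 (Variance spectrum).** For $m\ge3$, $k\ge2$, $s\in\{0,2\}$ and even $f\in L^2(\sigma_{m-1})$,

$$V_b=\sum_{j\ge1}\Lambda_j\|f_{2j}\|^2,\qquad \Lambda_j=\frac{\mathbb E[S^s\Psi_j(X)]}{k^s\,\mathbb Eb_1^s}. \tag{7}$$

Moreover $\Lambda_1\ge\Lambda_2\ge\cdots$, and $\Lambda_1=1/k$ when $s=2$.

*Proof sketch.* The covariance of two slices can be written in terms of a $2\times2$ block of $AA^\top$. The function of this block that must be averaged is the same for every rotation-invariant bank and every $k$. Gaussian banks of all sizes give its moments, which identify it as (6). The full proof is in Appendices B.1 and B.2. □

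### 4.2 Sharp dependence on the bank size

For a Gaussian bank the step lengths in (4) are exponential, $S$ and $X$ are independent, and $X\sim\mathrm{Beta}(1,\kappa)$. The next lemma compares the spherical bank with this case at no loss.

**Lemma 1 (Planar comparison).** Let $\widetilde X\sim\mathrm{Beta}(1,\kappa)$.

(a) If $\varphi$ is continuous, convex and nondecreasing on $[0,1]$, then $\mathbb E\varphi(X)\le\mathbb E\varphi(\widetilde X)$.

(b) For $0\le w<1$, $\ \mathbb E[S^2(X-w)_+]\le k\,\mathbb Eb_1^2\,(1-w)^{\kappa+1}$.

Part (b) is an equality at $w=0$. Appendix B.3 extends it to all $w$ through a differential inequality.

**Theorem 2 (Sharp shared-bank variance).** Under the assumptions of Theorem 1, for every $j\ge1$ and with $a=j-s/2$,

$$\Big(1-\frac{8ja}{m}\Big)\beta_j\;\le\;\Lambda_j\;\le\;\mathbb E\beta_J\;\le\;\beta_j. \tag{8}$$

For fixed $m$ and $j$,

$$\lim_{k\to\infty}\frac{\Lambda_j}{\beta_j}=\pi_0\Big(\frac m{m+2}\Big)^{a}. \tag{9}$$

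In particular,

$$V_{b,\ge4}:=V_b-\Lambda_1\|f_2\|^2\;\le\;\Lambda_2\|r\|^2\;\le\;\frac{3\,\|r\|^2}{k(k+2)}. \tag{10}$$

For each $(m,k)$, the constant $\Lambda_2$ is optimal even among squared transport costs of Gaussian pairs. For each $k$, the constant $3/[k(k+2)]$ is the smallest that is valid in all dimensions.

*Proof sketch.* Lemma 1 and (7) give the upper bound. Bessel's inequality for the lowest-degree components of $Tf$ gives the lower bound, and the central limit theorem for (4) gives (9). A small rank-one covariance perturbation concentrates $r$ in degree four, which proves optimality. See Appendices B.4–B.6. □

Taking $s=j=2$ gives (2). Degrees six and above contribute at most $\beta_3\|r\|^2=O(k^{-3})$, so SPDHSW also satisfies

$$\lim_{k\to\infty}k^2\,V_{b,\ge4}=\frac{3m(m+4)}{(m+2)(m+6)}\,\|h_4\|^2.$$

### 4.3 From values to gradients

For empirical measures with distinct support points, let $g(u)$ be the gradient of the squared directional cost with respect to the source particles. It is defined almost everywhere, even and bounded. The gradient of the SPDHSW estimate is $L^{-1}\sum_\ell R_\ell^2g(U_\ell)$ (Anonymous, 2027, Theorem 3 and Appendix B.7).

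**Corollary 1 (Gradient variance).** Equations (3), (7) and (10) hold for even square-integrable functions with values in a finite-dimensional Euclidean space, with the same multipliers and with variance read as trace covariance. In particular, the SPDHSW gradient floor satisfies

$$\frac{\|g_2\|^2}{k}\le V_b^g\le\frac{\|g_2\|^2}{k}+\frac{3\,\|g-\bar g-g_2\|^2}{k(k+2)}.$$

*Proof.* Apply the scalar statements to each coordinate and add. □

### 4.4 When mixing improves precision

The flat estimator averages $f$ over $k$ independent directions and has variance $\sigma_f^2/k$. For scalar or vector $f$ with $\sigma_f>0$, let $\rho_f=kV_b/\sigma_f^2$ be the normalized floor and $\vartheta_f=\|r\|^2/\sigma_f^2$ the non-quadratic share of the variance.

**Corollary 2 (Number of mixtures).** We have

$$\rho_f\le1-\frac{k-1}{k+2}\,\vartheta_f,\qquad\text{and}\qquad \rho_f\ge1-\vartheta_f\ \text{ when }s=2. \tag{11}$$

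The hierarchical estimator has strictly smaller mean-squared error than the flat estimator if

$$r\ne0\quad\text{and}\quad L>\frac{k(k+2)}{k-1}\,\frac{v}{\|r\|^2}.$$

When $s=2$, it has strictly smaller error only if $r\ne0$ and $L>(k-1)\,v/\|r\|^2$.

*Proof.* Equation (11) follows from (10) and $\Lambda_1\le1/k$, which is an equality for $s=2$. By (3), strict improvement means $(v-V_b)/L<\sigma_f^2/k-V_b$. The right side is at least $(k-1)\|r\|^2/[k(k+2)]$, and for $s=2$ it is at most $\|r\|^2/k$. Finally, $V_b\le\sigma_f^2/k\le v/k$ gives $(1-1/k)v\le v-V_b\le v$. □

The two thresholds differ by the factor $k(k+2)/(k-1)^2$. For empirical measures, the exceptional case $r=0$ has a geometric description.

**Proposition 1 (Pairs with quadratic cost).** Let $\mu,\nu$ be finitely supported and $p=2$. The directional cost has $r=0$ if and only if at least one of the following holds:

(a) one measure is the image of the other under $x\mapsto\lambda x+x_0$, for some $\lambda\ge0$ and $x_0\in\mathbb R^m$;

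(b) the two supports lie on parallel, possibly equal, lines.

The proof is in Appendix B.7. For every other finitely supported pair and every $k\ge2$, SPDHSW with enough mixtures is strictly more precise than $k$ flat slices.

## 5 Comparison with Reported Measurements

We run no new experiments, but the bounds help interpret the hand-action measurements in Table 5 of Anonymous (2027), where $m=2016$. In that dimension the optimal constant $\Lambda_2$ is within $0.8\%$ of $3/[k(k+2)]$ for every $k$. At $k=50$, (2) improves the remainder bound in (1) by a factor above $866$.

**Scalar floors.** The reported estimates at $k=20,50,100$ are $1.02$, $1.04$ and $1.25$, with wide uncertainty. By (11), the true floor never exceeds one, so the excess is estimation error.

**Gradient floors.** The reported estimates are $0.58$, $0.56$ and $0.59$. Their weak dependence on $k$ agrees with (11), which places $\rho_g$ within $3/(k+2)$ of the $k$-independent number $1-\vartheta_g$. Taken at face value, the last estimate gives $0.577\le1-\vartheta_g\le0.59$. No bank size could then lower the normalized gradient floor below $0.577$ at that state.

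## 6 Discussion and Conclusion

Flat slicing with $k$ directions divides the variance of every harmonic degree by $k$. Mixing the same directions reduces the floor in degree $2j$ to order $k^{-j}$. Theorems 1 and 2 give the exact multipliers and their optimal dimension-free bounds, and so determine when mixing helps and how many mixtures it needs.

The results concern projection randomness at a fixed pair of distributions. They do not address running time or optimization trajectories. For $p\ne2$ they cover the normalized estimator only, since the unnormalized one has an additional radial contribution to its floor.

## A Notation and Classical Identities

We use the following standard facts (see Dai & Xu, 2013; Szegő, 1975; Muirhead, 1982).

### A.1 Spherical harmonics

Let $\mathcal H_n$ be the space of spherical harmonics of degree $n$, $N_n$ its dimension, and $P_n$ the associated Gegenbauer polynomial with $P_n(1)=1$. Let $\omega\sim\sigma_{m-1}$, and let $t$ be its first coordinate. The reproducing kernel of $\mathcal H_n$ is $N_nP_n(\langle u,u'\rangle)$, so $\mathbb EP_n(t)^2=1/N_n$. For $H\in\mathcal H_n$, $H'\in\mathcal H_{n'}$, unit vectors $u,u'$, Haar-distributed $Q\in O(m)$ and integrable $\theta(t)$,

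$$\mathbb E[\theta(\langle u,\omega\rangle)H(\omega)]=\mathbb E[\theta(t)P_n(t)]\,H(u)\qquad\text{(Funk–Hecke)}, \tag{12}$$

$$\mathbb E[H(Qu)H'(Qu')]=\langle H,H'\rangle_{L^2}\,P_n(\langle u,u'\rangle). \tag{13}$$

The variable $t^2$ has law $\mathrm{Beta}(\frac12,\alpha-\frac12)$, and $P_{2n}(\sqrt y)$ is its orthogonal polynomial of degree $n$. Rodrigues' formula gives, for $\theta\in C^n[0,1]$,

$$\mathbb E[\theta(t^2)P_{2n}(t)]=\frac{e_n}{n!}\,\mathbb E\theta^{(n)}(\tau_n),\qquad e_n=\mathbb E[t^{2n}P_{2n}(t)]=\frac{n!\,(1/2)_n}{(\alpha)_{2n}}, \tag{14}$$

where $\tau_n\sim\mathrm{Beta}(n+\frac12,n+\alpha-\frac12)$.

### A.2 Gaussian identities

**Mehler's formula.** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If a polynomial $F$ satisfies $(\Delta-x\cdot\nabla)F=-nF$, then $\mathbb E[F(Z')\mid Z]=\rho^nF(Z)$.

**Laguerre polynomials.** The polynomials $\mathcal L_l(y)=\frac{(c)_l}{l!}\,{}_1F_1(-l;c;y)$ form an orthogonal basis of $L^2(\mathrm{Gamma}(c))$, with squared norms $(c)_l/l!$. They satisfy $y\mathcal L_l''+(c-y)\mathcal L_l'=-l\mathcal L_l$.

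**Wishart matrices.** The eigenvalues of a standard $2\times2$ Wishart matrix with $k\ge2$ degrees of freedom have density proportional to $(x_1x_2)^{(k-3)/2}|x_1-x_2|e^{-(x_1+x_2)/2}$. Substituting $x_{1,2}=\widetilde S(1\pm\widetilde X^{1/2})/2$ shows that

$$\widetilde S\sim\chi^2_{2k}\quad\text{and}\quad\widetilde X\sim\mathrm{Beta}(1,\kappa)\quad\text{are independent.} \tag{15}$$

## B Proofs

Fix $j\ge1$ and $s\in\{0,2\}$. Let $\psi,\psi'$ be independent mixing vectors, and define

$$K(x,x')=|x|^s|x'|^sP_{2j}\Big(\frac{\langle x,x'\rangle}{|x||x'|}\Big).$$

### B.1 Gaussian banks

**Lemma 2.** If $\widetilde A\in\mathbb R^{m\times k}$ has independent standard Gaussian entries and $Z\sim\mathcal N(0,I_m)$, then

$$\mathbb EK(\widetilde A\psi,\widetilde A\psi')=\mathbb E|Z|^{2s}\;\mathbb E\beta_J.$$

*Proof.* Take a homogeneous harmonic polynomial $H$ of degree $2j$ with unit norm on the sphere, and put $F(x)=|x|^{-2a}H(x)=|x|^sH(x/|x|)$. Given $\psi,\psi'$, the vectors $Z=\widetilde A\psi$ and $Z'=\widetilde A\psi'$ are standard Gaussian with cross-covariance $\rho I$, where $\rho=\langle\psi,\psi'\rangle$. Their joint law is rotation invariant, so (13) gives $\mathbb EK(Z,Z')=\mathbb E[F(Z)F(Z')]$. Also $\mathbb EF(Z)^2=\mathbb E|Z|^{2s}$.

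Under the Gaussian measure reweighted by $H^2$, the variable $y=|x|^2/2$ has law $\mathrm{Gamma}(c)$. The function $y^{-a}$ is square integrable because $c-2a=\alpha+s>0$. Termwise integration and the Chu–Vandermonde identity give

$$\mathbb E[y^{-a}\mathcal L_l(y)]=\frac{\Gamma(c-a)}{\Gamma(c)}\,\frac{(a)_l}{l!},\qquad \mathbb Ey^{-2a}=\frac{\Gamma(c-2a)}{\Gamma(c)}.$$

Hence $F$ is an orthogonal sum of multiples of the polynomials $H(x)\mathcal L_l(|x|^2/2)$, and term $l$ carries the fraction $\pi_l$ of its squared norm. In particular, $\sum_l\pi_l=1$.

Since $H$ is harmonic and homogeneous,

$$(\Delta-x\cdot\nabla)(H\mathcal L_l)=H\big[2y\mathcal L_l''+2(c-y)\mathcal L_l'-2j\mathcal L_l\big]=-(2j+2l)H\mathcal L_l.$$

Mehler's formula therefore gives

$$\mathbb E[F(Z)F(Z')\mid\rho]=\mathbb E|Z|^{2s}\sum_l\pi_l\,\rho^{2j+2l}.$$

Finally, $\rho^2\sim\mathrm{Beta}(\frac12,\kappa)$, so $\mathbb E\rho^{2n}=\beta_n$. □

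### B.2 Proof of Theorem 1 (variance spectrum)

**Diagonalization.** The operator $T$ is bounded on $L^2$ by Jensen's inequality, because $R_1\le\sqrt k$ and $U_1$ is uniform. The pair $(A\psi,A\psi')$ has a rotation-invariant law. By (13), $T$ maps different harmonic degrees to orthogonal functions, and $\mathbb E(Tf_{2j})^2=\Lambda_j\|f_{2j}\|^2$ with

$$\Lambda_j=\mathbb EK(A\psi,A\psi').$$

Since $T1=1$, this gives the series in (7).

**Reduction to two dimensions.** In this step $A$ may be the spherical or the Gaussian bank. Let $M$ be the leading $2\times2$ block of $AA^\top$, and put $S=\operatorname{Tr}M$ and $X=1-4\det M/S^2$. We show that

$$k^s\,\mathbb EK(A\psi,A\psi')=\mathbb E[S^s\Omega(X)] \tag{16}$$

for a continuous function $\Omega$ on $[0,1]$ that depends only on $(m,j,s)$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^k$. Since $(\mathbb E|\xi|^s)^2=k^s$, the left side of (16) equals $\mathbb EK(A\xi,A\xi')$. The kernel $K$ depends only on the Gram matrix of its arguments and is homogeneous of degree $s$ in that matrix. We use the same letter for this function of the Gram matrix.

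Given $A$, the matrix $[A\xi,A\xi']$ has the law of $(AA^\top)^{1/2}\Xi$, where $\Xi$ is an independent standard Gaussian $m\times2$ matrix. Write $\Xi=OC^{1/2}$ with $C=\Xi^\top\Xi$ and $O^\top O=I_2$. The Gram matrix becomes $C^{1/2}(O^\top AA^\top O)C^{1/2}$. For every fixed $\Xi$, rotation invariance of $A$ shows that $O^\top AA^\top O$ has the law of $M$. We may therefore replace it by a copy of $M$ independent of $C$.

The law of $M$ is invariant under conjugation by $O(2)$, and its eigenvalues are $S(1\pm\sqrt X)/2$. Thus (16) holds with

$$\Omega(x)=\mathbb E\,K\Big(C^{1/2}Q\,\mathrm{diag}\big(\tfrac{1+\sqrt x}2,\tfrac{1-\sqrt x}2\big)\,Q^\top C^{1/2}\Big),$$

where $Q$ is Haar on $O(2)$ and independent of $C$. Almost surely, the argument of $K$ has positive diagonal for all $x\in[0,1]$. The integrand is bounded in absolute value by $(\operatorname{Tr}C)^s$, so $\Omega$ is continuous.

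**The planar walk.** Write the first two coordinates of $A_i$ as $\sqrt{b_i}(\cos\theta_i,\sin\theta_i)$, and set $\zeta_i=(\cos2\theta_i,\sin2\theta_i)$. Then

$$S=\sum_ib_i,\qquad (M_{11}-M_{22},\,2M_{12})=\sum_ib_i\zeta_i.$$

The last vector has squared length $S^2-4\det M$. The $\zeta_i$ are uniform and independent of the $b_i$. For the spherical bank, $b_i\sim\mathrm{Beta}(1,\alpha-1)$, so $(S,X)$ is the pair in (4). For the Gaussian bank, the $b_i$ are exponential with mean two, and $(S,X)$ is the pair $(\widetilde S,\widetilde X)$ in (15).

**Identification of $\Omega$.** We have $\Pr(\widetilde X>w)=(1-w)^\kappa$ and $\mathbb E(\widetilde X-w)_+=(1-w)^{\kappa+1}/(\kappa+1)$. For the variable $W$ in (6), the Beta integral gives

$$\mathbb E[(1-W)^\kappa\mid J]=k^{s/2}\beta_J. \tag{17}$$

Consequently,

$$\mathbb E\Psi_j(\widetilde X)=\mathbb E\beta_J\quad(s=0),\qquad \mathbb E\Psi_j(\widetilde X)=\frac{2k}{k+1}\,\mathbb E\beta_J\quad(s=2). \tag{18}$$

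Now combine Lemma 2 with (15) and (16). Using $\mathbb E\widetilde S^2=4k(k+1)$ and $\mathbb E|Z|^4=m(m+2)$, we get

$$\mathbb E\Omega(\widetilde X)=\mathbb E\beta_J\quad(s=0),\qquad \mathbb E\Omega(\widetilde X)=\frac{m(m+2)}8\cdot\frac{2k}{k+1}\,\mathbb E\beta_J\quad(s=2).$$

The function $\Omega-\Psi_j/\mathbb Eb_1^s$, with $b_1$ as in (4), is continuous and does not depend on $k$. Taking $k=3,5,7,\dots$ shows that it is orthogonal on $[0,1]$ to $(1-x)^n$ for every $n\ge0$. It vanishes by the Weierstrass theorem. Applying (16) to the spherical bank proves (7).

If $s=2$ and $j=1$, then $a=0$, $J=1$ and $\Psi_1(x)=x$. Since

$$\mathbb E[S^2X]=\mathbb E\Big|\sum_ib_i\zeta_i\Big|^2=k\,\mathbb Eb_1^2, \tag{19}$$

we obtain $\Lambda_1=1/k$.

**Monotonicity.** Let $G,G',G''$ be independent Gamma variables with shapes $a,a,\alpha+s$, where shape zero means the constant zero. Let $N$ be conditionally Poisson with mean $GG'/G''$. For $a>0$, the variable $\theta=G'/(G'+G'')$ has law $\mathrm{Beta}(a,\alpha+s)$, and

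$$\Pr(N=l\mid\theta)=\frac{(a)_l}{l!}\,\theta^l(1-\theta)^a.$$

Integrating over $\theta$ gives $\Pr(N=l)=\pi_l$. This also holds for $a=0$, so $J$ has the law of $j+N$.

Increasing $j$ increases $a$ and leaves $\alpha+s$ unchanged. Hence $J$, and then $W$, increases stochastically. Both $\mathbf 1\{w<x\}$ and $(x-w)_+/(1-w)$ are nonincreasing in $w$ for $x\le1$. Therefore $\Psi_{j+1}\le\Psi_j$ and $\Lambda_{j+1}\le\Lambda_j$. □

### B.3 Proof of Lemma 1 (planar comparison)

Put $D_i=b_i/S$. For convex nondecreasing $\varphi$, the function $\Phi(z)=\varphi(|z|^2)$ is convex. Hence

$$\bar\Phi(D)=\mathbb E_\zeta\,\Phi\Big(\sum_iD_i\zeta_i\Big)$$

is convex and symmetric in the coordinates of $D$.

**Part (a).** Realize $b_i=1-\exp(-E_i/(\alpha-1))$ with independent standard exponentials $E_i$, and put $\widetilde D=E/\sum_iE_i$. Relabel so that $E_1\ge\dots\ge E_k$. Then $b_i$ is nonincreasing in $i$, and $b_i/E_i$ is nondecreasing by concavity. It follows that $\sum_{i\le n}D_i\le\sum_{i\le n}\widetilde D_i$ for every $n$.

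Thus $\widetilde D$ majorizes $D$, so $D$ is a convex combination of permutations of $\widetilde D$. This gives $\bar\Phi(D)\le\bar\Phi(\widetilde D)$. By Appendix B.2, $|\sum_i\widetilde D_i\zeta_i|^2$ has the law of $\widetilde X$. Taking expectations proves (a).

**Part (b): integration by parts in the lengths.** Suppose also that $\varphi\in C^2[0,\infty)$, and define

$$u_i=\langle\zeta_i-z,\nabla\Phi(z)\rangle,\qquad v_i=\nabla^2\Phi(z)[\zeta_i-z,\zeta_i-z]\ge0.$$

Then $\sum_ib_iu_i=0$. Since $\partial z/\partial b_i=(\zeta_i-z)/S$,

$$\frac{\partial u_i}{\partial b_i}=\frac{v_i-u_i}{S},\qquad \frac{\partial(S^2u_i)}{\partial b_i}=S(v_i+u_i).$$

For $b\sim\mathrm{Beta}(1,\alpha-1)$ and $F\in C^1[0,1]$, integrating the derivative of $b(1-b)^{\alpha-1}F(b)$ gives

$$\mathbb E[b(1-b)F'(b)+(1-\alpha b)F(b)]=0.$$

Apply this to $S^2u_i$ as a function of $b_i$. This function is $C^1$ on $[0,1]$ because the other lengths are almost surely positive. Summing over $i$ and using $\sum_ib_iu_i=0$ yields

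$$\mathbb E\Big[S^2\sum_i(D_iv_i+u_i)\Big]=\mathbb E\Big[S^3\sum_iD_i^2(v_i+u_i)\Big]. \tag{20}$$

We claim that the right side is nonnegative. We have $v_i\ge0$ and $\mathbb E_\zeta u_i=\partial_i\bar\Phi-\sum_lD_l\,\partial_l\bar\Phi$. Therefore

$$\sum_iD_i^2\,\mathbb E_\zeta u_i=\sum_{i<l}D_iD_l\,(D_i-D_l)(\partial_i\bar\Phi-\partial_l\bar\Phi).$$

Each term is nonnegative. To see this, apply monotonicity of the gradient of the symmetric convex function $\bar\Phi$ to $D$ and to the vector obtained by exchanging $D_i$ and $D_l$. This proves the claim.

**Integration by parts in the angles.** Let $\zeta_i^\perp$ be $\zeta_i$ rotated by a right angle. The second derivative of $\Phi(z)$ in the angle of $\zeta_i$ has mean zero, which gives

$$\mathbb E_\zeta\langle\zeta_i,\nabla\Phi\rangle=D_i\,\mathbb E_\zeta\nabla^2\Phi[\zeta_i^\perp,\zeta_i^\perp].$$

Also $\sum_iD_iv_i=\sum_iD_i\nabla^2\Phi[\zeta_i,\zeta_i]-\nabla^2\Phi[z,z]$. Since $\zeta_i,\zeta_i^\perp$ form an orthonormal basis,

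$$\begin{aligned}\mathbb E_\zeta\sum_i(D_iv_i+u_i)&=\mathbb E_\zeta\big[\Delta\Phi-\nabla^2\Phi[z,z]-k\langle z,\nabla\Phi\rangle\big]\\&=4\,\mathbb E_\zeta\big[X(1-X)\varphi''(X)+(1-(\kappa+1)X)\varphi'(X)\big].\end{aligned}$$

With $\chi(x)=x\varphi'(x)$, the nonnegativity of (20) becomes

$$\mathbb E\big[S^2\big((1-X)\chi'(X)-\kappa\chi(X)\big)\big]\ge0. \tag{21}$$

**The differential inequality.** Fix $0<w<1$ and $q>1$, and choose $\varphi'(x)=(x-w)_+^q/x$, with value zero at $x=0$. This function is $C^1$, nonnegative and nondecreasing, so (21) applies with $\chi(x)=(x-w)_+^q$. Letting $q\downarrow1$, bounded convergence gives

$$\mathbb E[S^2(1-X)\mathbf 1\{X>w\}]\ge\kappa I(w),\qquad I(w):=\mathbb E[S^2(X-w)_+].$$

The function $I$ is Lipschitz, with $I'(w)=-\mathbb E[S^2\mathbf 1\{X>w\}]$ almost everywhere. Writing $1-X=(1-w)-(X-w)$, we obtain

$$-(1-w)I'(w)\ge(\kappa+1)I(w)\quad\text{a.e.}$$

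Thus $I(w)(1-w)^{-\kappa-1}$ is nonincreasing on $[0,1)$. By (19), its value at zero is $k\,\mathbb Eb_1^2$. This proves (b). □

### B.4 Proof of Theorem 2: upper bounds

For $s=0$, the density of $\mathrm{Beta}(J,\frac12)$ is nondecreasing because $J\ge1$. Hence $\Psi_j$ is continuous, convex and nondecreasing. Lemma 1(a) and (18) give $\Lambda_j\le\mathbb E\beta_J$.

For $s=2$, take $W$ independent of the walk. Equation (7), Lemma 1(b) and (17) give

$$\Lambda_j=\frac1{k^2\,\mathbb Eb_1^2}\,\mathbb E\frac{I(W)}{1-W}\le\frac1k\,\mathbb E(1-W)^\kappa=\mathbb E\beta_J.$$

In both cases $J\ge j$, so $\mathbb E\beta_J\le\beta_j$. Equation (10) follows from the monotonicity in Theorem 1. □

### B.5 Proof of Theorem 2: lower bound

If $a=0$, the claim follows from $\Lambda_1=1/k$. If $a\ge\alpha$, the left side of (8) is negative. We therefore assume $1\le a<\alpha$. Fix $H\in\mathcal H_{2j}$ of unit norm, so that $\Lambda_j=\mathbb E(TH)^2$. Put

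$$\phi(y)=y^{s/2}\log y,\qquad\text{so that}\qquad \phi^{(j)}(y)=(-1)^{a-1}(a-1)!\,y^{-a}.$$

**Coefficients.** For a fixed unit vector $\omega$, the variables $t_i=\langle A_i,\omega\rangle$ are independent copies of $t$. Let $\mathbf n=(n_1,\dots,n_k)$ be nonnegative integers with sum $j$. Let $\Sigma_{\mathbf n}=\sum_i\tau^{(i)}$, where the $\tau^{(i)}$ are independent with the laws of $\tau_{n_i}$. Applying (14) in each variable gives

$$\eta_{\mathbf n}:=\mathbb E\Big[\phi\Big(\sum_it_i^2\Big)\prod_iP_{2n_i}(t_i)\Big]=(-1)^{a-1}(a-1)!\;\mathbb E\Sigma_{\mathbf n}^{-a}\prod_i\frac{e_{n_i}}{n_i!}.$$

To justify this despite the singularity at zero, first use $\phi(\cdot+\epsilon)$. Then let $\epsilon\downarrow0$, with dominated convergence on the left and monotone convergence on the right. In the same way,

$$\eta:=\mathbb E[\phi(t^2)P_{2j}(t)]=(-1)^{a-1}(a-1)!\;\mathbb E\tau_j^{-a}\,\frac{e_j}{j!}\ne0.$$

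**Plane-wave representation.** We have $\phi(yy')=y^{s/2}\phi(y')+\phi(y)\,y'^{s/2}$. The harmonic $H$ is orthogonal to polynomials of degree $s<2j$. Hence (12) gives the classical representation

$$|x|^sH(x/|x|)=\eta^{-1}\,\mathbb E_\omega[H(\omega)\phi(\langle x,\omega\rangle^2)].$$

Given $A$ and $\omega$, the variable $\langle A\psi,\omega\rangle^2$ has the law of $\sum_it_i^2$ times a squared coordinate of $\psi$. That squared coordinate has mean $1/k$. Averaging over $\psi$ and again discarding a polynomial of degree $s$ in $\omega$ gives

$$TH(A)=k^{-s/2}\eta^{-1}\,\mathbb E_\omega\Big[H(\omega)\,\phi\Big(\sum_it_i^2\Big)\Big]. \tag{22}$$

**Bessel's inequality.** As a function of $A$, the projection of $\phi(\sum_it_i^2)$ onto $\bigotimes_i\mathcal H_{2n_i}$ is $\eta_{\mathbf n}\prod_iN_{2n_i}P_{2n_i}(t_i)$. By the reproducing property and (12), the projection of the expectation in (22) has squared norm

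$$\eta_{\mathbf n}^2\,\mathbb E\Big[P_{2j}(t)\prod_iN_{2n_i}P_{2n_i}(t)\Big]=\eta_{\mathbf n}^2\,\frac{e_j}{\prod_ie_{n_i}}.$$

The equality holds because the product has degree $2j$ and $N_{2n}P_{2n}$ has leading coefficient $1/e_n$. Different $\mathbf n$ give orthogonal subspaces, so

$$\Lambda_j\ge k^{-s}\sum_{\mathbf n}\frac{\prod_i(e_{n_i}/n_i!^2)}{e_j/j!^2}\left(\frac{\mathbb E\Sigma_{\mathbf n}^{-a}}{\mathbb E\tau_j^{-a}}\right)^2. \tag{23}$$

We have $\prod_i(\alpha)_{2n_i}\le(\alpha)_{2j}$ and $\sum_{\mathbf n}\prod_i[(1/2)_{n_i}/n_i!]=(k/2)_j/j!$. By (14), the weights multiplying the squares inside the sum therefore add up to at least $1/\beta_j$.

**Negative moments.** Take $G_i\sim\mathrm{Gamma}(\alpha+2n_i)$, independent of each other and of the $\tau^{(i)}$. Then $\tau^{(i)}G_i\sim\mathrm{Gamma}(n_i+\frac12)$, so $\sum_i\tau^{(i)}G_i\sim\mathrm{Gamma}(j+k/2)$. Jensen's inequality with weights $\tau^{(i)}/\Sigma_{\mathbf n}$ gives

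$$\frac1{((k+s)/2)_a}=\mathbb E\Big(\sum_i\tau^{(i)}G_i\Big)^{-a}\le\mathbb E\Sigma_{\mathbf n}^{-a}\,\max_i\mathbb EG_i^{-a}\le\frac{\mathbb E\Sigma_{\mathbf n}^{-a}}{(\alpha-a)_a}.$$

Also $\mathbb E\tau_j^{-a}=(c-a)_a/((1+s)/2)_a$ and $((1+s)/2)_a/((k+s)/2)_a=k^{s/2}\beta_j$. Substituting in (23),

$$\Lambda_j\ge\beta_j\left(\frac{(\alpha-a)_a}{(c-a)_a}\right)^2=\beta_j\prod_{i=1}^a\Big(1-\frac{2j}{c-i}\Big)^2\ge\Big(1-\frac{8ja}m\Big)\beta_j,$$

where the last step uses $c-i\ge\alpha=m/2$. □

### B.6 Proof of Theorem 2: asymptotics and optimality

**Large banks.** As $x\downarrow0$, the Beta integral in (6) gives

$$\Psi_j(x)=\pi_0\,2^{s/2}\,\frac{(1/2)_j}{j!}\,x^j+O(x^{j+1}).$$

The leading term comes from $J=j$. By stochastic monotonicity, all other terms together are bounded by the conditional value at $J=j+1$, which is $O(x^{j+1})$. In particular, $\Psi_j(x)/x^j$ is bounded.

As $k\to\infty$, $S/k\to1/\alpha$ almost surely. By the central limit theorem, $kX$ converges in law to an exponential variable with mean $\alpha^2\mathbb Eb_1^2=2\alpha/(\alpha+1)$. Moreover $S/k\le1$, and Lemma 1(a) gives $\mathbb E(kX)^{j+1}\le2^{j+1}(j+1)!$. Uniform integrability therefore allows us to pass to the limit in (7):

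$$k^j\Lambda_j\to\frac{\alpha^{-s}}{\mathbb Eb_1^s}\,\pi_0\,2^{s/2}(1/2)_j\Big(\frac{2\alpha}{\alpha+1}\Big)^j=\pi_0\,2^j(1/2)_j\Big(\frac\alpha{\alpha+1}\Big)^a.$$

Since $k^j\beta_j\to2^j(1/2)_j$, this proves (9).

**Optimality among transport costs.** Take $p=2$, $\mu=\mathcal N(0,\mathrm{diag}(1+\epsilon,1,\dots,1))$ and $\nu=\mathcal N(0,I_m)$. Uniformly on the sphere,

$$h(u)=\Big(\sqrt{1+\epsilon u_1^2}-1\Big)^2=\frac{\epsilon^2u_1^4}4+O(\epsilon^3).$$

The polynomial $u_1^4$ has a nonzero degree-four component and no higher one. Hence $\|h_4\|^2/\|r\|^2\to1$ as $\epsilon\to0$, and (7) gives $V_{b,\ge4}/\|r\|^2\to\Lambda_2$. By (8), $\Lambda_2\to3/[k(k+2)]$ as $m\to\infty$, in particular along $m=d(d+1)/2$. □

### B.7 Proof of Proposition 1 (pairs with quadratic cost)

The cost $h$ is the minimum, over the finitely many extreme couplings $\gamma$, of the quadratic forms

$$q_\gamma(u)=\int\langle x-y,u\rangle^2\,d\gamma(x,y).$$

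If $r=0$, then $h$ is itself a quadratic form. It agrees with some $q_\gamma$ on a set of positive measure, and hence everywhere. This coupling is optimal in every direction. Exchanging a small mass between two of its support points shows that

$$\langle x-x',u\rangle\langle y-y',u\rangle\ge0\qquad\text{for all }u\text{ and all }(x,y),(x',y')\in\operatorname{supp}\gamma.$$

Thus $x-x'$ and $y-y'$ are nonnegative multiples of one vector.

Translate the two measures so that $(0,0)\in\operatorname{supp}\gamma$. Every other support point then has the form $((1-\theta)e,\theta e)$ with $e\ne0$ and $\theta\in[0,1]$. If all the vectors $e$ are parallel, (b) holds.

Otherwise, consider any two support points whose vectors $e,e'$ are linearly independent. Their difference has the same form, so $\theta e-\theta'e'=\theta''(e-e')$ for some $\theta''$. This forces $\theta=\theta'$. The vector of any further point is independent of $e$ or of $e'$, so all points share one value of $\theta$. This is (a).

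Conversely, the coupling induced by the map in (a), or the monotone coupling along the lines in (b), remains monotone after every projection. It is then optimal in every direction, so $h$ is a quadratic form and $r=0$. □
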